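# On Rounds of Adaptivity and Noisy Jacobian Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the accuracy of Jacobian sensing depends on the number of batches in which a blackbox is called. The Jacobian is a symmetric $n\times n$ matrix with an unknown sparsity pattern. It may have dense rows, but each symmetric pair of nonzeros can be charged to one of its two rows, with at most $a$ pairs per row. Perturbations lie in $[-1,1]^n$. The noise is at most $\sigma$ per output and may be adversarial, but cannot depend on later calls.

From $r$ batches of $O(a\log^2n)$ calls, a randomized algorithm estimates every entry within $O(\sigma n^{1/(2r)})$. The exponent is optimal for every fixed $r$ when $a\ge\log n$ and the number of calls is $n^{o(1)}$. With $k\ge(Ca\log^2n)^2$ calls per batch, entrywise error $O(\sigma)$ takes $\Theta(1+\log n/\log k)$ batches, and the lower bound holds already for trees. For this accuracy, a single batch needs $\Omega(n/\log n)$ calls, while $O(\log n)$ batches need only $O(a\log^3n)$ calls in total.

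## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be a blackbox with Jacobian $\mathbf J$ at $\mathbf x_0$. A finite difference along $\mathbf d\in[-1,1]^n$ returns

$$\frac1\epsilon[f(\mathbf x_0+\epsilon\mathbf d)-f(\mathbf x_0)]=\mathbf J\mathbf d+\boldsymbol\eta,\qquad\|\boldsymbol\eta\|_\infty\le\sigma. \tag{1}$$

The $n$ coordinate directions give every entry of $\mathbf J$ within $\sigma$. Choromanski and Sindhwani [6] replace them by one small batch of random directions, followed by a convex program that exploits sparsity and symmetry. Their examples include systems in which a few global variables influence many outputs. They measure error in the Frobenius norm, and suggest occasional finite differencing to learn the sparsity pattern.

Telling large dependencies from absent ones requires accuracy in each entry. We ask how far sensing can replace finite differencing in this task. The answer is governed by the number of times the directions may be redesigned.

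Let $\mathcal S_a$ be the set of symmetric matrices whose nonzero positions $\{u,v\}$, including those with $u=v$, can each be assigned to an endpoint so that no vertex receives more than $a$. It contains all matrices whose off-diagonal pattern has degeneracy less than $a$. For instance, $\mathcal S_2$ contains all trees with arbitrary diagonals.

A *method* knows $a$ and $\sigma$ and makes $r$ rounds of $k$ calls. It chooses each round's directions from its random seed and the responses of earlier rounds. The calls are evaluated in order, and the noise is *non-anticipating*: it may depend on $\mathbf J$, on private randomness, and on the current and earlier calls, but on nothing else. This covers bounded random errors as well as errors that are fixed functions of the input, such as Taylor remainders.

Write $\mathrm{err}(n,a,r,k)$ for the infimum of all $\varepsilon$ such that some method achieves $\|\widehat{\mathbf J}-\mathbf J\|_{\max}\le\varepsilon$ with probability at least $2/3$, for every $\mathbf J\in\mathcal S_a$ and every such noise.

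For a known pattern, one round is enough for coloring and substitution methods [7, 16], for fixed-pattern approximation [2], and for the degeneracy-based algorithm of Musco and Ramesh [14]. For sparse vectors at constant accuracy, adaptivity saves at most a logarithmic factor in measurements; see [4, 12, 17]. The closest work on rounds concerns other measurement models. Andoni et al. [3] show that a batch of vectors that is sparse on average requires adaptive sensing, even without noise. Kacham and Woodruff [13] prove round lower bounds for low-rank recovery from general linear measurements. In our problem one round suffices without noise. We know of no earlier tradeoff between rounds and accuracy for it.

**Technical Preview, Contributions and Outline**:

- In §2: We explain how a dense row can hide a large entry. No deterministic method overcomes this, however adaptive it is.
- In §3: We give an algorithm, `sieve`, and state the upper and lower bounds. With $a=\Theta(\log n)$ and a sufficient polylogarithmic number of calls, the optimal errors for one, two and three rounds are $\sigma n^{1/2}$, $\sigma n^{1/4}$ and $\sigma n^{1/6}$, up to logarithmic factors.
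- In §4: We construct the blackboxes behind the lower bounds. They contain nested sets of hubs, of which each round uncovers only one.

The proofs of the theorems are in the Appendix.

**Notation:** Logarithms are natural, $n\ge3$, $a\ge1$ is an integer, and $C,c>0$ are absolute constants. Put $T=rk$. The directions and responses are the columns of $\mathbf D,\mathbf R\in\mathbb R^{n\times T}$. Their rows, viewed as column vectors, are $\mathbf g_u$ and $\mathbf y_u$. For $S\subseteq[n]$, let $\mathbf G(S)=\sum_{u\in S}\mathbf g_u\mathbf g_u^\top$. The matrix norms $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are entrywise.

## 2 The Link between Dense Rows and Adaptivity

Suppose that the pattern is a known tree. Color its vertices by depth modulo 3 and perturb one color at a time. Each row then displays its diagonal entry and the entry of its parent, so three calls give error $\sigma$. This accuracy cannot be improved: the matrices $\pm\sigma\mathbf e_1\mathbf e_1^\top$ both admit zero responses to all calls, so

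$$\mathrm{err}(n,a,r,k)\ge\sigma. \tag{2}$$

Now take a star with an unknown center. The diagonal entry of the center occurs only in its own row, where it is mixed with $n-1$ other entries. Symmetry lets us read those entries elsewhere, but only within $\sigma$ each.

**Lemma 2.1.** *Every deterministic method making $T\le n/2$ calls, in any number of rounds, has entrywise error at least $\frac\sigma2\sqrt{n/T}$ on some star in $\mathcal S_1$.*

*Proof.* As is standard [15], run the method on zero responses. Let $\boldsymbol\Pi$ be the orthogonal projector onto the column space of the resulting $\mathbf D$, and choose $v$ with $\ell=\Pi_{vv}\le T/n$. The vector $\mathbf x=(\mathbf I-\boldsymbol\Pi)\mathbf e_v$ satisfies $\mathbf x^\top\mathbf D=0$, $x_v\ge1/2$ and $\sum_{u\ne v}x_u^2=\ell(1-\ell)\le T/n$.

Let $\mathbf Z$ have row and column $v$ equal to $\sigma\sqrt{n/T}\,\mathbf x$, and zeros elsewhere. Then $\|\mathbf Z\mathbf D\|_{\max}\le\sigma$, so both $\mathbf Z$ and $-\mathbf Z$ are consistent with the responses. ∎

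With random directions, a row with a large unexplained part gives a large residual. A second round can then switch off all other inputs. However, the rows detected in this way may have hubs of their own, and the difficulty repeats.

## 3 Sensing and Recovery in Rounds

The algorithm `sieve` keeps a symmetric estimate $\widehat{\mathbf J}$ and a set $U$ of active inputs, initially $[n]$. It has three steps:

- `Initialize`: Find a crude estimate by linear programming, in the first round only (§3.1).
- `Refine`: Improve the estimate on $U\times U$, reading each entry from the quieter of its two rows (§3.2).
- `Retire`: Keep only the loud rows active for the next round (§3.3).

Restricting measurements to surviving coordinates is the idea of distilled sensing [10]. Peeling a sparse graph in layers appears in [5], and with fresh random directions in [14]. Here the layers must be inferred from the responses. We assume $n\ge128a$, since otherwise finite differencing fits within our budget.

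### 3.1 A Crude Estimate via Convex Optimization

Use $\lfloor k/2\rfloor$ calls with independent random signs, giving $\mathbf D_0$ and $\mathbf R_0$. In the spirit of [6], solve

$$\min\{\|\mathbf Y\|_1:\ \mathbf Y=\mathbf Y^\top,\ \|\mathbf Y\mathbf D_0-\mathbf R_0\|_{\max}\le\sigma\}. \tag{3}$$

Obtain $\widehat{\mathbf J}$ by zeroing the entries of magnitude at most $16C_0\sqrt a\,n\sigma$, where $C_0$ is the constant in (6) below.

### 3.2 Refinement from the Quieter Row

Each round contains $B=\lceil C\log n\rceil$ blocks of $m=\lfloor k/(2B)\rfloor$ calls. Their directions have independent random signs on $U$ and zeros elsewhere. All are chosen at the start of the round. Put $\delta=C\sqrt{(\log n)/m}$.

Process the blocks in order. Within a block, let $\mathbf g_u\in\mathbb R^m$ be the signs of input $u$. Let $\tilde{\mathbf y}_v$ be the responses of row $v$ minus those predicted by the current $\widehat{\mathbf J}$, and set

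$$\nu_v=2\left(\|\tilde{\mathbf y}_v\|_2/\sqrt m+\sigma\right).$$

For each pair $\{u,v\}\subseteq U$, named so that $\nu_v\le\nu_u$, compute $e=\langle\tilde{\mathbf y}_v,\mathbf g_u\rangle/m$. If $|e|>\delta\nu_v+\sigma$, add $e$ to the common value $\widehat J_{uv}=\widehat J_{vu}$.

### 3.3 Choice of the Next Active Set

Using the values $\nu_v$ from the last block of the round, replace $U$ by

$$U'=\{v\in U:\ \nu_v>51\sigma\sqrt a\,n^{1/(2r)}\}.$$

### 3.4 Theoretical Guarantees

#### 3.4.1 Accuracy of `sieve`

**Theorem 3.1.** *Let $\mathbf J\in\mathcal S_a$, let the noise be non-anticipating, and let $k\ge Ca\log^2n$. In at most $r$ rounds and polynomial time, `sieve` achieves, with probability at least $1-1/n$,*

$$\|\widehat{\mathbf J}-\mathbf J\|_{\max}\le2\sigma+C\sigma\sqrt{a/k}\;n^{1/(2r)}\log n.$$

*On the same event, the estimate after the first round has Frobenius error $O(\sigma\sqrt{an})$.*

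No bound on the entries of $\mathbf J$ is needed. For $\sigma=0$, the first round recovers $\mathbf J$ exactly.

#### 3.4.2 Limits of every method

**Theorem 3.2.** *For all $n,a,r,k$, the following hold.*

*(i) Already on stars,*
$$\mathrm{err}(n,a,1,k)\ge c\sigma\sqrt{\frac n{k\log n}}.$$

*(ii) On $\mathcal S_a$,*
$$\mathrm{err}(n,a,r,k)\ge\frac{\sigma\,n^{1/(2r)-1/a}}{(Cr^2k\log n)^{r+1}}.$$

*(iii) Already on trees,*
$$\mathrm{err}(n,a,r,k)\ge\frac{c\sigma\,n^{1/(4r)}}{rk\log n}.$$

Part (ii) identifies the exponent for a fixed number of rounds. Part (iii) remains effective when the number of rounds grows.

**Corollary 3.3.** *(a) Fix $r$. If $a\to\infty$ and $Ca\log^2n\le k\le n^{o(1)}$, then*
$$\mathrm{err}(n,a,r,k)=\sigma\,n^{1/(2r)+o(1)}.$$

*(b) Let $K\ge3$ and $k\ge(Ca\log^2n)^2$. The least number of rounds that achieves entrywise error $K\sigma$ on $\mathcal S_a$ is*
$$\Theta\left(1+\frac{\log n}{\log(kK)}\right).$$

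*Proof.* Part (a) combines Theorems 3.1 and 3.2(ii). For (b), take $r=\lceil2\log n/\log(kK)\rceil$. With $C$ large, Theorem 3.1 gives error at most $2\sigma+\sigma K^{1/4}/3\le K\sigma$. Conversely, if $r\le\log n$ rounds suffice, Theorem 3.2(iii) gives $n^{1/(4r)}\le Kk^2$. Thus $r\ge\log n/(8\log(kK))$ in all cases. ∎

These bounds leave the exact power of $k$ open for $r\ge2$. For trees, they place the exponent of $n$ between $1/(4r)$ and $1/(2r)$. The lower bounds use noise that depends on the directions, and we do not claim them for independent Gaussian noise.

## 4 Hard Blackboxes

Put $s=\sigma/(8\sqrt{\log n})$. Each blackbox below draws a hidden structure $\omega$, which specifies a graph with edges between parents and children, and a vertex $v^*$. Edge weights are independent centered Gaussians. The diagonal is zero, except that $J_{v^*v^*}$ is either $0$ or $\theta$. The responses are

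$$\mathbf y_v=J_{vv}\mathbf g_v+\sum_{u\text{ child of }v}J_{vu}\mathbf g_u+\mathbf N_v\boldsymbol\zeta_v. \tag{4}$$

The $\boldsymbol\zeta_v\in\mathbb R^T$ are independent standard Gaussian vectors. The matrix $\mathbf N_v$ is lower triangular, and its $t$-th row depends only on $\omega$ and the first $t$ directions.

The noise thus erases the small contribution of a vertex's parents and adds a Gaussian term. If (4) ever becomes undefined or requires noise above $\sigma$, the blackbox answers exactly from that call on. Its noise is therefore always bounded and non-anticipating.

**4.1. A star**: Choose $v^*$ uniformly and make all other vertices its children. The weights have variance $s^2$, and $\mathbf N_v=s\mathbf I$.

**4.2. Nested hubs with fading weights**: Set

$$\rho=(n/100)^{1/r},\qquad n_j=n\rho^{-j},\qquad\mu=n^{-2/a},\qquad\beta=(1000\,rT\log n)^{-2}.$$

Give the vertices independent levels $h(v)\in\{0,\dots,r\}$ with $\Pr(h(v)\ge j)=\rho^{-j}$. Write

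$$L_j=\{v:h(v)=j\},\qquad V_j=\{v:h(v)\ge j\}.$$

For every $v$ and $1\le j\le r$, draw a set $A_j(v)\subseteq[n]$ containing each vertex independently with probability $p_j=\mu/n_j$. The children of $v$ are the members of

$$C_j(v)=A_j(v)\cap L_{j-1},\qquad1\le j\le h(v).$$

Edges to $C_j(v)$ have variance $b_j^2=s^2\beta^j$. Take $\mathbf N_v=s\mathbf I$, and let $v^*$ be the first vertex of $V_r$, or vertex 1 if $V_r$ is empty. If some vertex has more than $a$ parents, delete all edges and answer exactly. Thus $\mathbf J\in\mathcal S_a$.

Until the lower levels have been switched off, their stronger edges drown out the edges that would reveal a higher level.

**4.3. A tree whose levels look alike**: Fading weights cost a factor $\beta$ per level, which is too much for many rounds. We can avoid this cost by using the noise to make the undiscovered levels look exactly alike.

Let $M=\lfloor(n/2)^{1/r}\rfloor$. Label a complete $M$-ary tree of depth $r$ uniformly at random by a fixed subset of $[n]$. The remaining rows and columns are zero and will be ignored. Let $L_j$ be the vertices at height $j$, let $V_j$ be those at height at least $j$, and let $v^*$ be the root. Write $C(v)$ for the children of $v$. All weights have variance

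$$b^2=\frac{s^2}{16T\sqrt{M\log n}}.$$

Define a target covariance $\boldsymbol\Sigma_v$ one call at a time. For leaves it is $s^2\mathbf I$. For $v\in L_j$ with $j\ge1$, a call $t$ in round $i$, and $t'\le t$, put

$$\boldsymbol\Sigma_v(t,t')=s^2\mathbb 1_{t=t'}+\frac{Mb^2}{|P|}\sum_{u\in P}g_u(t)g_u(t'),\qquad P=\begin{cases}V_{i-1},&i\le j,\\L_{j-1},&i>j.\end{cases} \tag{5}$$

If this extension would destroy positive definiteness, use the new row and column of $s^2\mathbf I$ instead. Let $\mathbf N_v$ be the Cholesky factor of $\boldsymbol\Sigma_v-b^2\mathbf G(C(v))$, for as long as it exists.

## Appendix

### A. Proof of Theorem 3.1

We may assume $r\le\lceil\log_2n\rceil$, because further rounds change the claimed bound only by a constant factor.

**Initialization.** We use the robust null space property of random sign matrices [9, Theorems 6.13 and 9.2]. If $\mathbf D_0$ has $m_0\ge Ca\log n$ columns, then with probability at least $1-n^{-2}$, all $\mathbf x\in\mathbb R^n$ and all $|S|\le64a$ satisfy

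$$\|\mathbf x_S\|_2\le\frac{\|\mathbf x\|_1}{8\sqrt a}+C_0\frac{\|\mathbf D_0^\top\mathbf x\|_2}{\sqrt{m_0}}. \tag{6}$$

Let $\mathbf Y$ solve (3), and put $\mathbf Z=\mathbf Y-\mathbf J$. Since $\mathbf J$ is feasible, $\|\mathbf Z\mathbf D_0\|_{\max}\le2\sigma$ and $\|\mathbf Y\|_1\le\|\mathbf J\|_1$. The latter implies that at least half of $\|\mathbf Z\|_1$ lies on the support of $\mathbf J$. If $S_v$ is the set of at most $a$ positions assigned to row $v$, then

$$\|\mathbf Z\|_1\le4\sum_v\|\mathbf Z_{v,S_v}\|_1\le4\sqrt a\sum_v\left(\frac{\|\mathbf Z_v\|_1}{8\sqrt a}+2C_0\sigma\right).$$

Hence $\|\mathbf Z\|_1\le16C_0\sqrt a\,n\sigma$. After thresholding, $\widehat{\mathbf J}$ vanishes outside the support of $\mathbf J$, and $\|\widehat{\mathbf J}-\mathbf J\|_F^2\le Cn^5\sigma^2$.

**One block.** Let $\mathbf X$ be the restriction of $\mathbf J-\widehat{\mathbf J}$ to $U\times U$ before the block, and let $x_v$ be the Euclidean norm of its row $v$. Because the noise is non-anticipating, the block's signs are independent of $\mathbf X$ given $U$.

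Put $\mathbf w_v=\sum_{u\in U}X_{vu}\mathbf g_u$. For fixed $u,v$, the bounds

$$\frac{x_v}2\le\frac{\|\mathbf w_v\|_2}{\sqrt m}\le2x_v,\qquad\left|\frac{\langle\mathbf w_v,\mathbf g_u\rangle}m-X_{vu}\right|\le\delta x_v$$

fail with probability at most $2e^{-cm}$ by [1] and $2e^{-\delta^2m/2}$ by Hoeffding's inequality, respectively. For suitable constants, they hold for all pairs and all blocks with probability at least $1-n^{-2}$.

It follows that $x_v\le\nu_v\le4x_v+4\sigma$, and that the statistic $e$ is within $\delta\nu_v+\sigma$ of $X_{vu}$. A zero entry of $\mathbf X$ is therefore left unchanged. The new residual $\mathbf X'$ remains supported on the support of $\mathbf J$, and

$$|X'_{uv}|\le2\delta\min(\nu_u,\nu_v)+2\sigma. \tag{7}$$

The assumption on $k$ ensures $256a\delta^2\le1/2$. So (7) is at most $8\delta\min(x_u,x_v)+3\sigma$. Charging each pair to its assigned endpoint gives

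$$\|\mathbf X'\|_F^2\le2a\sum_{v\in U}(128\delta^2x_v^2+18\sigma^2)\le\tfrac12\|\mathbf X\|_F^2+36a\sigma^2|U|.$$

**One round.** By the choice of $B$, we have $\|\mathbf X\|_F^2\le80a\sigma^2|U|$ both before and after the last block. This proves the Frobenius claim and supplies the starting bound for the next round.

In the last block, $\sum_{v\in U}\nu_v^2\le2592a\sigma^2|U|$. Since $2592<51^2$, we get $|U'|<|U|n^{-1/r}$ whenever $U$ is nonempty. After $r$ rounds no vertex is active. Each entry is last updated in the round in which one of its endpoints first retires, and (7) bounds its error by

$$2\sigma+102\,\delta\sigma\sqrt a\,n^{1/(2r)}.$$

Finally, $\delta=O(\log n/\sqrt k)$. ∎

### B. A Testing Lemma, and Proof of Theorem 3.2(i)

By (2), all parts of Theorem 3.2 hold if $T>n$ or $n$ is bounded. Assume from now on that $T\le n$ and $n$ is large. Each blackbox uses at most $2n^2$ underlying standard Gaussians. With probability at least $0.99$,

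$$\text{all of them have magnitude at most }4\sqrt{\log n}=\sigma/(2s). \tag{8}$$

Fix the method's seed and $\omega$. Consider means $\mathbf m_v$ and positive definite matrices $\boldsymbol\Sigma_v$ whose entries with indices at most $t$ are determined by the responses before call $t$. In the corresponding *Gaussian experiment*, the values $y_v(t)$ are independent across $v$ given the past. Each has the conditional law of coordinate $t$ of $N(\mathbf m_v,\boldsymbol\Sigma_v)$ given the earlier coordinates. We use three facts.

- The transcript has density $\prod_v\varphi(\mathbf y_v;\mathbf m_v,\boldsymbol\Sigma_v)$, where $\varphi$ is the Gaussian density and its parameters are evaluated at that transcript.
- If $\mathbf F_v$ is the Cholesky factor of $\boldsymbol\Sigma_v$, the *innovations* $\mathbf z_v=\mathbf F_v^{-1}(\mathbf y_v-\mathbf m_v)$ are independent standard Gaussian vectors.
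- As long as it is defined, rule (4) generates the Gaussian experiment with mean $J_{vv}\mathbf g_v$ and covariance $\mathbf N_v\mathbf N_v^\top+\sum_{u\text{ child of }v}\operatorname{Var}(J_{vu})\,\mathbf g_u\mathbf g_u^\top$.

The first two follow from the chain rule. For the third, different rows of (4) use disjoint sets of independent Gaussians. Each response reveals a linear functional of its row's Gaussians, chosen from the past. By induction, the components orthogonal to the revealed functionals remain independent standard Gaussians.

Let $P_0$ be the law of $(\omega,\mathbf R)$ in a Gaussian experiment with zero means. Let $P_\theta$ use the same covariance rule, with mean $\theta\mathbf g_{v^*}$ in row $v^*$. Define

$$Q=\theta^2\,\mathbf g_{v^*}^\top\boldsymbol\Sigma_{v^*}^{-1}\mathbf g_{v^*}.$$

**Lemma B.1.** *If $P_0(Q>1/400)\le0.05$, then $\mathrm{TV}(P_0,P_\theta)\le0.075$. Suppose this hypothesis holds for every deterministic method. Suppose also that, for every such method, the laws of $(\omega,\mathbf R)$ for the two actual blackboxes are within total variation $0.1$ of $P_0$ and $P_\theta$, respectively. Then $\mathrm{err}\ge\theta/2$.*

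*Proof.* Under $P_\theta$, the coordinates of $\mathbf F_{v^*}^{-1}\mathbf y_{v^*}$ have predictable drifts whose squares sum to $Q$. Define $P'$ by switching off the drift from the first call at which this sum would exceed $1/400$.

Then $\mathrm{KL}(P_0\|P')\le1/800$, so $\mathrm{TV}(P_0,P')\le0.025$ by Pinsker's inequality. The densities of $P'$ and $P_\theta$ agree on $\{Q\le1/400\}$. Hence $\mathrm{TV}(P_0,P_\theta)\le0.05+0.025$.

For every seed, the two actual laws are thus within $0.275<1/3$ of each other. A method with error below $\theta/2$ would give the event $\widehat J_{v^*v^*}>\theta/2$ probability at most $1/3$ in one case and at least $2/3$ in the other. Averaging over the seed gives a contradiction. ∎

**Proof of part (i).** By (2), assume $k\le n/200$. Use the star of §4.1. On (8), the noise required by (4) is at most $\sigma$.

The directions are independent of $v^*$, so $\ell=\mathbf g_{v^*}^\top(\mathbf I+\mathbf G([n]))^{-1}\mathbf g_{v^*}$ has mean at most $k/n$. With probability at least $0.99$, we have $\ell\le100k/n\le1/2$. The Sherman–Morrison formula then gives

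$$Q=\frac{\theta^2}{s^2}\cdot\frac\ell{1-\ell}\le\frac{200k\theta^2}{ns^2}.$$

Apply Lemma B.1 with $\theta^2=s^2n/(80000k)$. ∎

### C. Proof of Theorem 3.2(ii)

It suffices to treat $a\le\log n$, since the classes increase with $a$ and $n^{-1/\lfloor\log n\rfloor}\ge e^{-2}$. Use §4.2, and put

$$\Lambda=400r^2T,\qquad\Gamma=8T^2\log n.$$

Then $\beta\Gamma\le1/2$. If $\rho<2\Lambda$, the claim follows from (2), so assume $\rho\ge2\Lambda$. In particular, $r\le\log_2n$.

The structure $\omega$ consists of the levels and the sets $A_j(v)$. Rule (4) has covariances

$$\boldsymbol\Sigma_v=s^2\mathbf I+\sum_{j\le h(v)}b_j^2\,\mathbf G(C_j(v)).$$

We work under $P_0$.

**Step 1: child sets are representative.** With probability at least $0.99$, the following hold.

**(a)** $V_r\ne\emptyset$, and for all $u,j$, at most $a$ vertices $v\in V_j$ have $u\in A_j(v)$.

**(b)** $\mathbf y_v^\top\boldsymbol\Sigma_v^{-1}\mathbf y_v\le16T\log n$ for all $v$.

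**(c)** For all $v$ and $1\le j\le h(v)$,
$$\tfrac12p_j\mathbf G(L_{j-1})-\Gamma\mathbf I\preceq\mathbf G(C_j(v))\preceq2p_j\mathbf G(L_{j-1})+\Gamma\mathbf I.$$

For (a), note that $n_j\ge100\cdot2^{r-j}$. Chernoff's bound gives $1\le|V_j|\le2n_j$ for all $j$, except with probability $0.001$. Given such levels, a particular count exceeds $a$ with probability at most $(2\mu)^{a+1}/(a+1)!\le2n^{-2}$. There are $nr$ counts.

For (b), the quadratic form is $\|\mathbf z_v\|_2^2$, and a Gaussian tail bound applies.

For (c), first fix $\mathbf D$ and the levels. For independent $T\times T$ matrices $0\preceq\mathbf X_u\preceq T\mathbf I$, the matrix Laplace transform method [18, Theorem 3.6 and Lemma 5.8] gives, for deterministic symmetric $\mathbf H$,

$$\Pr\Big(\lambda_{\max}\big(\mathbf H\pm\textstyle\sum_u\mathbf X_u\big)\ge\Gamma\Big)\le e^{-\Gamma/T}\operatorname{tr}\exp\Big(\tfrac1T\big[\mathbf H+(e^{\pm1}-1)\textstyle\sum_u\mathbb E\mathbf X_u\big]\Big).$$

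Take $\mathbf X_u=\mathbb 1_{u\in A_j(v)}\mathbf g_u\mathbf g_u^\top$ for $u\in L_{j-1}$. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, condition (c) fails for this $v,j$ with probability at most $2Tn^{-8T}$.

To allow adaptive directions, we use a max-information argument as in [8]. Condition on the levels, on all sets other than $A_j(v)$, and on the Gaussians of all other rows. Then $\mathbf D$ is a function of $\mathbf y_v$ alone. Whatever $A_j(v)$ is, the density of $\mathbf y_v$ is at most $(2\pi s^2)^{-T/2}$.

Since $\|\boldsymbol\Sigma_v\|_2\le2s^2n^2$, condition (b) confines $\mathbf y_v$ to $[-sn^3,sn^3]^T$. Integrating the bound for fixed $\mathbf D$ over this cube multiplies it by at most $n^{3T}$. Thus (b) holds and (c) fails with total probability at most $2nrT\,n^{-5T}\le2n^{-2}$.

**Step 2: one round uncovers one level.** With all vectors truncated to the first $i$ rounds, let

$$\ell_i(u)=\mathbf g_u^\top(\mathbf I+\mathbf G(V_{i-1}))^{-1}\mathbf g_u.$$

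These numbers sum to at most $T$ over $V_{i-1}$. Consider the condition

$$\sum_{u\in V_j}\ell_i(u)\le\Lambda\rho^{i-1-j}\qquad\text{for all }i\le j\le r. \tag{$d_i$}$$

Let $\mathcal G_i$ be the event that (a) and $(d_i)$ hold, and that (b) and (c) hold for the first $i$ rounds. Let $\mathcal G_0$ be the whole space. We claim that

$$P_0\big(\mathcal G_i\text{ holds and }(d_{i+1})\text{ fails}\big)\le4rT/\Lambda\qquad(0\le i<r). \tag{9}$$

Fix $\omega$ and a transcript $\mathbf R$ of the first $i$ rounds that together lie in $\mathcal G_i$. Take $u$ with $h(u)>i$, and let $\omega'$ be obtained by changing $h(u)$ to $i$. We first show that the transcript densities satisfy

$$p(\mathbf R\mid\omega)\le2p(\mathbf R\mid\omega'). \tag{10}$$

For $i=0$ there is no transcript. For $i\ge1$, truncate all matrices to the first $i$ rounds. Because the trace of a positive semidefinite matrix bounds its norm, $(d_i)$ gives

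$$\mathbf G(V_j)\preceq\Lambda\rho^{i-1-j}(\mathbf I+\mathbf G(V_{i-1}))\qquad(j\ge i).$$

The case $j=i$, together with $\rho\ge2\Lambda$, yields

$$\mathbf I+\mathbf G(V_{i-1})\preceq2(\mathbf I+\mathbf G(L_{i-1})). \tag{11}$$

Let $i<l\le h(u)$. Using $p_l=p_i\rho^{l-i}$ and both sides of (c), we obtain

$$\mathbf G(C_l(u))\preceq4\Lambda p_i(\mathbf I+\mathbf G(L_{i-1}))+\Gamma\mathbf I\preceq8\Lambda\mathbf G(C_i(u))+13\Lambda\Gamma\mathbf I.$$

The sets $C_1(u),\dots,C_i(u)$ are the same in $\omega$ and $\omega'$. Also $\sum_{l>i}b_l^2\le2\beta b_i^2$ and $b_i^2\Gamma\le s^2$. Therefore, with $\gamma=26\beta\Lambda$,

$$0\preceq\boldsymbol\Sigma_u(\omega)-\boldsymbol\Sigma_u(\omega')\preceq\gamma\,\boldsymbol\Sigma_u(\omega').$$

The only other affected rows are the old and new parents of $u$, of which there are at most $2a$ by (a). Each of their covariances changes by at most $\beta Ts^2\le\gamma s^2$ in spectral norm. So in every affected row,

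$$(1-\gamma)\boldsymbol\Sigma_v(\omega)\preceq\boldsymbol\Sigma_v(\omega')\preceq(1+\gamma)\boldsymbol\Sigma_v(\omega).$$

By (b), such a row contributes at most

$$\frac{\gamma T}2+\gamma\,\mathbf y_v^\top\boldsymbol\Sigma_v(\omega)^{-1}\mathbf y_v\le17\gamma T\log n$$

to the logarithm of the density ratio. As $\gamma=0.0104/(T\log^2n)$ and $2a+1\le3\log n$, the total is less than $\log2$. This proves (10).

The number $\ell_{i+1}(u)$ depends only on $\mathbf R$ and $V_i$, so it is the same for $\omega$ and $\omega'$. For $j>i$, the prior satisfies $\Pr(h(u)\ge j)/\Pr(h(u)=i)\le2\rho^{i-j}$. Multiply (10) by $\ell_{i+1}(u)$ and the prior probability of $\omega$, integrate over $\mathbf R$, and sum over $\omega$ and $u$. This gives

$$\mathbb E\Big[\mathbb 1_{\mathcal G_i}\sum_{u\in V_j}\ell_{i+1}(u)\Big]\le4\rho^{i-j}\,\mathbb E\sum_{u\in L_i}\ell_{i+1}(u)\le4T\rho^{i-j}.$$

Markov's inequality and a union bound over $j$ prove (9).

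**Step 3: the last level stays hidden.** Conditions (b) and (c) for the full transcript imply them for each prefix. Step 1 and (9) therefore give

$$P_0(\mathcal G_r)\ge0.99-4r^2T/\Lambda=0.98.$$

On $\mathcal G_r$, condition (c), the value $p_r=\mu/100$, and (11) imply

$$\boldsymbol\Sigma_{v^*}\succeq\frac{s^2}2\mathbf I+\frac{\mu b_r^2}{200}\mathbf G(L_{r-1})\succeq\frac{\mu b_r^2}{400}(\mathbf I+\mathbf G(V_{r-1})).$$

By $(d_r)$, we have $Q\le400\theta^2\Lambda/(\mu b_r^2\rho)$. This is $1/400$ for

$$\theta=\frac{b_r}{400}\sqrt{\frac{\mu\rho}\Lambda}\ge\frac{2\sigma n^{1/(2r)-1/a}}{(CrT\log n)^{r+1}}.$$

On (a) and (8), the noise in (4) is at most $(s+ab_1)\sigma/(2s)\le\sigma$. Each actual blackbox is thus within total variation $0.02$ of its Gaussian experiment. Lemma B.1 completes the proof. ∎

### D. Proof of Theorem 3.2(iii)

Use §4.3. If $M<2$, the claim follows from (2). Otherwise the tree has at most $2M^r\le n$ vertices, and $M\ge n^{1/r}/4$. The matrix lies in $\mathcal S_1$: assign each edge to its child, and the diagonal entry to the root. Let $P_0,P_\theta$ be the Gaussian experiments with the target covariances of §4.3.

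**Step 1: exact independence.** Under $P_0$, the innovations $\mathbf z$ are independent of the labeling. By induction using (5), the responses through round $i$ are functions of $\mathbf z$ and $V_1,\dots,V_i$. The directions through round $i$ are consequently functions of $\mathbf z$ and $V_1,\dots,V_{i-1}$.

Condition on the latter variables, and fix an internal position of the unlabeled tree. The labels of its children form a uniformly random $M$-subset of the corresponding set $P$ in (5).

For sampling without replacement, a sum of $M$ values in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2M)}$ [11]. Hence, except with probability $2nT^2n^{-8}\le0.01$, all internal $v$ and all $t'\le t$ satisfy

$$\Big|\sum_{u\in C(v)}g_u(t)g_u(t')-\frac M{|P|}\sum_{u\in P}g_u(t)g_u(t')\Big|\le4\sqrt{M\log n}. \tag{12}$$

Call this event $\mathcal G$. For as long as (12) holds,

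$$\boldsymbol\Sigma_v-b^2\mathbf G(C(v))=s^2\mathbf I+\boldsymbol\Delta_v,\qquad\|\boldsymbol\Delta_v\|_{\max}\le\frac{s^2}{4T}. \tag{13}$$

The right side has eigenvalues in $[3s^2/4,\,5s^2/4]$. So the fallback after (5) is not used, and $\mathbf N_v$ exists.

**Step 2: the root stays hidden.** We have $V_{r-1}=C(v^*)\cup\{v^*\}$ and $b^2T\le s^2/4$. On $\mathcal G$, (13) gives

$$\boldsymbol\Sigma_{v^*}\succeq\mathbf H:=\tfrac12s^2\mathbf I+b^2\mathbf G(V_{r-1}).$$

Given $\mathbf z$ and $V_1,\dots,V_{r-1}$, all directions are fixed and $v^*$ is uniform in $V_{r-1}$. Thus

$$\mathbb E\big[\mathbf g_{v^*}^\top\mathbf H^{-1}\mathbf g_{v^*}\big]\le\frac T{Mb^2}.$$

Take $\theta^2=Mb^2/(10^4T)$. Markov's inequality gives $P_0(Q>1/400)\le0.01+0.04$. The first part of Lemma B.1 then shows that $P_\theta(\mathcal G^c)\le0.085$.

**Step 3: the noise is within bounds.** Suppose (12) holds through call $t$. The diagonal entry of row $t$ of $\mathbf N_v$ is at most $s\sqrt{5/4}$. Its off-diagonal part $\mathbf w$ solves

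$$(\mathbf N_v)_{<t,<t}\,\mathbf w=(\boldsymbol\Delta_v)_{<t,t}.$$

By (13), $\|\mathbf w\|_2\le s/(2\sqrt{3T})$. The whole row therefore has $\ell_1$ norm at most $1.5s$.

Each vertex has at most one parent, and $b\le s/2$. On (8), the noise in (4) is thus at most $(1.5s+b)\sigma/(2s)\le\sigma$.

Rule (4) has the law of the target experiment up to the first violation of (12). Each actual blackbox is therefore within total variation $0.085+0.01<0.1$ of its Gaussian experiment. Lemma B.1 gives

$$\mathrm{err}(n,a,r,k)\ge\frac\theta2=\frac{\sigma M^{1/4}}{6400\,T\log^{3/4}n}\ge\frac{c\sigma n^{1/(4r)}}{rk\log n}.\qquad∎$$
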